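\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\operatorname{Dir}}

\title{Limits of Acceleration for the Proximal Point Method\\ with Summable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact proximal point method converges whenever its errors are summable, but the known analyses of its Halpern acceleration need smaller errors to give a fixed-point residual of order $1/k$. We show that no deterministic method closes this gap when the proximal parameter is fixed and the update rules do not use the individual tolerances $\eps_k$. For every such method on an infinite-dimensional Hilbert space and every $a<1/6$, we construct a convex minimization problem and summable errors for which the residual is not $O((\ln k)^a/k)$. The loss is at most logarithmic: a deterministic method attains $O(\ln k/k)$ for every solvable maximal monotone inclusion, and attains $O(1/k)$ if $\sum_k\eps_k\ln k<\infty$. The loss disappears if the reported iterate may be drawn at random. In that case summability alone gives an expected residual of order $1/k$, with a very large constant.

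\medskip\noindent\textbf{Key words}: proximal point method, Halpern acceleration, summable errors, lower bound, oracle complexity.

\medskip\noindent\textbf{AMS subject classification}: 90C25, 47H05, 68Q25
\end{abstract}

\section{Introduction}

Consider a maximal monotone operator $T$ on a real Hilbert space $\cH$ and the inclusion
\begin{equation}\label{eq:incl}
0\in T(z).
\end{equation}
For $c>0$ put $P_c=(I+cT)^{-1}$ and $Q_c=I-P_c$. The solutions of \eqref{eq:incl} are the zeros of $Q_c$, and $\|Q_c(z)\|$ is the fixed-point residual of $z$. We keep $c$ fixed. In the inexact framework of Rockafellar \cite{Roc}, the $k$th evaluation of the resolvent, at a point $x^k$, produces a point $\bar x^k$ subject to
\[
(A)\qquad\qquad \|\bar x^k-P_c(x^k)\|\le\eps_k,\qquad \sum_k\eps_k<\infty .
\]
His method does not use the numbers $\eps_k$ in its update. If \eqref{eq:incl} is solvable, it converges weakly for every summable sequence of tolerances.

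With exact evaluations, the anchored iteration of Halpern \cite{Hal} has residual $O(1/k)$ \cite{Lie,Kim}, and this order is optimal among deterministic methods \cite{PR}. Zhang, Zhuang and Zhang \cite{ZZZ} combine that iteration with criterion (A) in a method called HiPPM. For $\eps_k=(k+2)^{-1-\delta}$ they obtain the residual $O(k^{-\delta/2})$ if $0<\delta<2$, and $O(1/k)$ if $\delta>2$. Their accelerated rate therefore requires much more than summability.

Weaker sufficient conditions are known. Liang, Toh and Zhu \cite{LTZ} need only $\sum k^2\eps_k^2<\infty$, which allows $\delta>1/2$. Alacaoglu, Kim and Wright \cite{AKW} reach essentially the same exponent. Yang et al.\ \cite{YLHLT} extend this condition to relaxed and preconditioned iterations, and show that the reflected iteration requires $\sum k\eps_k<\infty$. For the dual Halpern iteration, Lee \cite{Lee} shows that errors bounded by $\eps$ add only $O(\eps\ln N)$ to the residual after $N$ steps. These results concern particular iterations. They leave open whether some method has residual $O(1/k)$ under (A) alone.

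We answer this question for methods that, like HiPPM, do not use the individual tolerances. Our contributions are as follows.
\begin{itemize}
\item[1.] No deterministic method does so in infinite dimension. For large $N$, if the initial distance to a solution and the sum of the errors are at most $\beta$, the worst-case residual after $N$ evaluations is at least $\beta(\ln N)^{1/6}/(70N)$ (Theorem~\ref{th:lower}). For each method, a single problem with summable errors rules out the rate $O(1/k)$ (Corollary~\ref{cor:lower}). The operators in these examples are subdifferentials.
\item[2.] The loss is no more than a logarithm. A deterministic method has residual $O(\ln k/k)$ under (A), and $O(1/k)$ if $\sum\eps_k\ln k<\infty$ (Corollary~\ref{cor:det}). This covers the tolerance rule of \cite{ZZZ} for every $\delta>0$. We do not determine the exact power of the logarithm.
\item[3.] Randomizing the output removes the loss. There is a method that evaluates the resolvent at deterministic points, draws its reported iterate from a finite list, and has expected residual $O(1/k)$ under (A) (Theorem~\ref{th:rand} and Corollary~\ref{cor:rand}).
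\end{itemize}

The lower bound uses a resisting oracle \cite{NY}, local smoothing as in \cite{GN}, and a count suggested by heavy-path decompositions \cite{ST}. The method in item~2 is a variant of recursive regularization \cite{AZ,CL}, and its bound is close to that of \cite{Lee}. The proof of item~3 borrows the ergodic analysis of \cite{MS}, the transportation formula of \cite{BSS}, and the stopping argument of Calder\'on and Zygmund \cite{CZ}.

Section~\ref{sec:lower} constructs the examples. Section~\ref{sec:det} gives the deterministic upper bound, and Section~\ref{sec:rand} treats the random iterate. Section~\ref{sec:concl} contains closing remarks.

\medskip\noindent\textbf{Notation.} Replacing $T$ by $cT$, we take $c=1$ and write $P=P_1$ and $Q=Q_1$. The Yosida approximation is $T_\lambda=\lambda^{-1}Q_\lambda$. It is $\lambda^{-1}$-Lipschitz, and $v=T_\lambda(x)$ if and only if $v\in T(x-\lambda v)$. Auxiliary symbols are local to the section in which they are defined.

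\section{A lower bound for deterministic methods}\label{sec:lower}

The following assumption holds throughout the paper.

\begin{assumption}\label{ass}
The operator $T$ is maximal monotone and has a zero $z^*$. The initial point is $z^0$, and $R=\|z^0-z^*\|$.
\end{assumption}

The $k$th \emph{call}, made at $x^k$, returns the \emph{answer} $x^k-\bar x^k$, which lies within $\eps_k$ of $Q(x^k)$. Here $k=1,2,\dots$. A \emph{deterministic method} computes $x^k$ from $z^0$ and the first $k-1$ answers, and computes its iterate $z^k$ from $z^0$ and the first $k$ answers. Its rules are arbitrary. They may depend on a horizon $N$ and on upper bounds for $R$ and $\sum\eps_k$, but not on $T$ or on the individual $\eps_k$.

Our example waits until calls accumulate in a small ball, and then tilts the objective on that ball in a new direction. A tilt makes the earlier answers near the ball inaccurate, but not the later ones. We do this on $H^2$ length scales. The final iterate is affected by at least $H^2$ tilts, while an average answer is spoiled by only $O(H)$.

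Fix $\beta>0$ and an integer $N$ with $\ln N\ge3072$. Put
\[
H=\Big\lfloor\Big(\frac{\ln N}6\Big)^{1/3}\Big\rfloor\ge8,\qquad J=H^2,\qquad M=6^H,\qquad A=4MJ,\qquad \alpha=\frac{\beta}{24N\sqrt H},
\]
and, for $j=0,\dots,J$,
\[
\rho_j=2A\alpha\,(48MA)^{J-j},\qquad r_j=12M\rho_j,\qquad m_j=6^{j/H}N/M .
\]
Thus $\rho_{j-1}=4Ar_j$ and $m_J=N$. Since $48MA\le e^{5H}$ and $N\ge e^{6H^3}$, we have
\begin{equation}\label{eq:sizes}
\rho_0\le(48MA)^{J+1}\beta/N\le\beta,\qquad m_0\ge12,\qquad A+1\le N .
\end{equation}

For any points $x^1,\dots,x^{4N}$, define
\[
S_{k,j}=\{i\le k:\ \|x^i-x^k\|\le\rho_j\},\qquad \mu_{k,j}=|S_{k,j}|.
\]
Proceeding in increasing order of $k$, we \emph{mark} a pair $(k,j)$ with $1\le j\le J$ if
\begin{itemize}
\item[(a)] $\mu_{k,j}\ge m_j$;
\item[(b)] $\mu_{k,j}\ge\frac34\mu_{k,j-1}$;
\item[(c)] no marked pair $(k',j)$ with $k'<k$ satisfies $\|x^{k'}-x^k\|\le3\rho_j\mu_{k,j}/m_0$.
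\end{itemize}
This decision depends only on $x^1,\dots,x^k$. Whenever (a) and (b) hold at $(k,j)$,
\begin{equation}\label{eq:cover}
\|x^{k'}-x^k\|\le3\rho_j\mu_{k,j}/m_0\quad\text{for some marked $(k',j)$ with }k'\le k .
\end{equation}

\begin{lemma}\label{lem:marks}
There are at most $A$ marked pairs, and
\begin{equation}\label{eq:count}
\sum_{(k,j)\ \mathrm{marked}}\mu_{k,j-1}\le512HN .
\end{equation}
If $x^{N+1}=\dots=x^{4N}=\hat z$, then for each $j=1,\dots,J$ some marked $(k,j)$ has $\|x^k-\hat z\|\le r_j$.
\end{lemma}

\begin{proof}
By (a) and (c), two marked points of the same scale $j$ are more than $3\rho_j$ apart. Their sets $S_{k,j}$ are therefore disjoint. Each has at least $m_0$ elements, so each scale has at most $4N/m_0=4M$ marks.

Let $(k,j)$ be marked, and put $s=\mu_{k,j}\ge12$. List $S_{k,j}$ in increasing order. Call an element \emph{central} if its rank lies in $[s/6,s/3]$. There are at least $s/6-1\ge s/12$ central elements. Each central element $i$ has two properties.

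First, (a) or (b) fails at $(i,j)$. Indeed, $S_{i,j}\subseteq S_{k,j-1}$ because $2\rho_j\le\rho_{j-1}$. At most $s/3$ elements of $S_{i,j}$ belong to $S_{k,j}$, by the rank of $i$. At most $s/3$ lie outside $S_{k,j}$, by (b) at $(k,j)$. Hence $\mu_{i,j}\le2s/3$. If (a) and (b) held at $(i,j)$, then \eqref{eq:cover} would give a marked $(k',j)$ with $k'\le i<k$ and
\[
\|x^{k'}-x^k\|\le2\rho_js/m_0+\rho_j\le3\rho_js/m_0 .
\]
This contradicts (c) at $(k,j)$.

Second, if $j>H$, then (a) holds at $(i,j-H)$. Indeed, $S_{i,j-H}$ contains all elements of $S_{k,j}$ up to $i$, so $\mu_{i,j-H}\ge s/6\ge m_j/6=m_{j-H}$.

Now fix $i$ and count the scales at which it is central. As $j$ grows, $\mu_{i,j}$ does not increase and $m_j$ increases. So (a) holds at $(i,j)$ exactly for $1\le j\le j_0$, for some $j_0\ge0$. By the second property, $i$ is central at no more than $H$ scales $j>j_0$. If it is central at a scale $j\le j_0$, the first property gives $m_0\le\mu_{i,j}<\frac34\mu_{i,j-1}$. Since $\mu_{i,0}\le4N$, this happens at most $\log_{4/3}(4M)\le7H$ times.

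By disjointness, each of the $4N$ indices is thus central for at most $8H$ marked pairs. It follows that $\sum\mu_{k,j}\le12\cdot8H\cdot4N$, summed over the marked pairs. Together with (b), this proves \eqref{eq:count}.

In the last assertion, $3N\le\mu_{4N,j}\le4N$ for all $j$. Hence (a) and (b) hold at $(4N,j)$, and \eqref{eq:cover} applies.
\end{proof}

Suppose that $\dim\cH\ge2N$ and that the sequence has at most $N+1$ distinct points. When $a=(k,j)$ is marked, choose a unit vector $u_a$ orthogonal to $x^1,\dots,x^k$ and to all vectors $u_{a'}$ chosen before. This is possible by \eqref{eq:sizes}. Define the convex $1$-Lipschitz functions
\[
\phi_0(x)=\|x\|,\qquad \phi_a(x)=\max\Big\{\langle u_a,x\rangle+2r_j,\ \frac{\|x-x^k\|}A\Big\}.
\]
Let $\psi_0$ and $\psi_a$ be their Moreau envelopes with parameter $\rho_J$. The gradients of these envelopes have norm at most $1$ and are $\rho_J^{-1}$-Lipschitz.

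\begin{lemma}\label{lem:tilt}
Let $a=(k,j)$ be marked and $x\in\cH$. Then $\nabla\psi_a(x)=\chi_au_a+\xi_a$, where $0\le\chi_a\le1$, $\|\xi_a\|\le1/A$, and
\begin{itemize}
\item[(i)] $\chi_a=1$ if $\|x-x^k\|\le r_j$;
\item[(ii)] $\chi_a=0$ if $\langle u_a,x\rangle=0$ and $\|x-x^k\|>\rho_{j-1}$;
\item[(iii)] $\chi_a=0$ if $\langle u_a,x\rangle<-3r_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\nabla\psi_a(x)\in\partial\phi_a(y)$ at the proximal point $y$, and $\|y-x\|\le\rho_J\le r_j/12$. The formula for the subdifferential of a maximum gives the decomposition. In it, $\chi_a=1$ if the affine term is strictly larger at $y$, and $\chi_a=0$ if it is strictly smaller.

In case (i), since $u_a\perp x^k$, the affine term is at least $r_j-\rho_J$ and the other term is at most $(r_j+\rho_J)/A$. In case (ii), the affine term is at most $2r_j+\rho_J$ and the other is at least $4r_j-\rho_J$. In case (iii), the affine term is negative.
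\end{proof}

\begin{theorem}\label{th:lower}
Let $\beta>0$, $\ln N\ge3072$ and $\dim\cH\ge2N$. For every deterministic method there are a proper lower semicontinuous convex function $h$ and answers to the first $N$ calls for $T=\partial h$ with the following properties. The function $h$ has a minimizer with $\|z^0-z^*\|\le\beta$. The errors satisfy $\sum_{k\le N}\eps_k^2\le\beta^2/N$, and hence $\sum_{k\le N}\eps_k\le\beta$. Moreover,
\[
\|Q(z^N)\|\ge\frac{\beta\,(\ln N)^{1/6}}{70\,N}.
\]
\end{theorem}

\begin{proof}
Translate so that $z^0=0$. On receiving $x^k$, mark the pairs $(k,j)$ as above and answer $\nabla f_k(x^k)$, where
\[
f_k=\alpha\Big(3\psi_0+\sum_{a=(k',j)\ \mathrm{marked},\ k'\le k}\psi_a\Big).
\]
Once $z^N$ is known, set $x^{N+1}=\dots=x^{4N}=z^N$, finish the marking, and put $f=f_{4N}$.

The gradient of $f$ is Lipschitz with constant $\alpha(A+3)/\rho_J\le1$. For every convex $f$ with $1$-Lipschitz gradient, $I-\nabla f$ is the proximal mapping of a proper lower semicontinuous convex function $h$ \cite[Theorem~18.15]{BC}. Thus $Q=\nabla f$ for $T=\partial h$.

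\emph{A solution exists.} Let $\|x\|=\rho_0$. Then $\nabla\psi_0(x)=x/\rho_0$. Lemma~\ref{lem:tilt} gives $\sum_a\chi_a\langle u_a,x\rangle\ge-3Ar_1\ge-\rho_0$ and $\|\sum_a\xi_a\|\le1$. Therefore
\[
\langle\nabla f(x),x\rangle\ge\alpha(3\rho_0-\rho_0-\rho_0)>0 .
\]
A minimizer $z^*$ of $f$ over the closed ball of radius $\rho_0$ must then be interior. So $Q(z^*)=0$ and $\|z^*\|\le\beta$.

\emph{The errors are small.} Fix $i\le N$. The error of the $i$th answer is the norm of $\alpha\sum\nabla\psi_a(x^i)$, summed over the marked $a=(k,j)$ with $k>i$. The corresponding vectors $u_a$ are orthonormal and orthogonal to $x^i$. By Lemma~\ref{lem:tilt}(ii), $\chi_a=0$ unless $i\in S_{k,j-1}$. Let $n_i$ be the number of marked pairs with $i\in S_{k,j-1}$. We may take $\eps_i=\alpha(\sqrt{n_i}+1)$, and \eqref{eq:count} yields
\[
\Big(\sum_{i\le N}\eps_i^2\Big)^{1/2}\le\alpha\big(\sqrt{512HN}+\sqrt N\big)\le24\alpha\sqrt{HN}=\frac\beta{\sqrt N}.
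\]

\emph{The residual is large.} By Lemmas~\ref{lem:marks} and \ref{lem:tilt}(i), at least $J=H^2$ of the coefficients $\chi_a$ equal $1$ at $z^N$. Hence
\[
\|Q(z^N)\|\ge\alpha(H-1-3)\ge\frac{\alpha H}2=\frac{\beta\sqrt H}{48N}.
\]
The inequality $H\ge\frac89(\ln N/6)^{1/3}$ finishes the proof.
\end{proof}

The problem in Theorem~\ref{th:lower} depends on $N$. A direct sum removes this dependence.

\begin{corollary}\label{cor:lower}
Let $\cH$ be infinite-dimensional, and let $a_1,a_2\ge0$ satisfy $a_1+a_2<1/6$. For every deterministic method there are a subdifferential $T$ satisfying Assumption~\ref{ass} and a sequence of answers such that
\[
\sum_k\eps_k\,(\ln(k+2))^{a_1}<\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{k\,\|Q(z^k)\|}{(\ln k)^{a_2}}=\infty .
\]
In particular, no deterministic method has residual $O(1/k)$ under criterion (A) alone.
\end{corollary}

\begin{proof}
Take $z^0=0$ and write $\cH$ as an orthogonal sum of infinite-dimensional closed subspaces $\cH_r$, $r\ge1$. Choose $a$ with $a_1<a<1/6-a_2$, choose integers $N_r$ with $\ln N_r\ge3072\cdot2^r$, and put $\beta_r=(\ln N_r)^{-a}$.

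The construction in Theorem~\ref{th:lower} works however the points $x^k$ and $z^N$ are generated. Run it in all $\cH_r$ simultaneously, with parameters $(N_r,\beta_r)$, on the projections of the points $x^k$. After call $N_r$, use the projection of $z^{N_r}$ to complete the function $f^{(r)}$ on $\cH_r$, and give exact answers in that component from then on. Each answer in $\cH_r$ has norm at most $\beta_r$, because $\alpha(A+3)\le\rho_0\le\beta$ in the construction. Since $\sum\beta_r<\infty$, the components define an answer in $\cH$.

The separable sum $f=\sum_r(f^{(r)}-\min f^{(r)})$ is finite and convex, and its gradient is $1$-Lipschitz. The gradient vanishes at the sum of the minimizers found in Theorem~\ref{th:lower}. Define $T$ by $Q=\nabla f$ as before. The weighted sum of the errors is at most $\sum_r\beta_r(\ln(N_r+2))^{a_1}<\infty$. Finally, $N_r\|Q(z^{N_r})\|\ge(\ln N_r)^{1/6-a}/70$.
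\end{proof}

\section{The rate of convergence of a deterministic method}\label{sec:det}

We now show that the loss found above is at most logarithmic. If $0<\lambda'\le\lambda$ and $v=T_\lambda(x)$, then $v=T_{\lambda'}(x-(\lambda-\lambda')v)$. Consequently, for every $u$,
\begin{equation}\label{eq:resolvent}
\big\|T_{\lambda'}\big(x-(\lambda-\lambda')u\big)-v\big\|\le\frac{\lambda-\lambda'}{\lambda'}\,\|u-v\|.
\end{equation}
Using $T_\lambda(z^*)=0$, and then \eqref{eq:resolvent} with $\lambda'=1$ and $u=0$, we get
\begin{equation}\label{eq:basic}
\|T_\lambda(z^0)\|\le R/\lambda,\qquad\|Q(x)\|\le\lambda\|T_\lambda(x)\|\quad(\lambda\ge1).
\end{equation}

The following routine $\Dir_\theta(\lambda,x,u,t)$ estimates $T_\lambda(x)$ from a guess $u$. Here $\lambda\ge1$, $t>0$ and $0<\theta\le1/4$.
\[
\left\{\begin{array}{l}
\text{Set }\tau=\max\{\lambda,t\}\text{ and }u_0=u.\\[3pt]
\text{For }i=1,\dots,\lceil\tau\ln(1/\theta)\rceil,\text{ call at }x-(\lambda-1)u_{i-1},\text{ receive the answer }\tilde g_i,\\[3pt]
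\qquad\text{and set }u_i=u_{i-1}+(\tilde g_i-u_{i-1})/\tau.\\[3pt]
\text{Return the last }u_i.
\end{array}\right.
\]

\begin{lemma}\label{lem:dir}
Let $g$ be the returned vector, let $v=T_\lambda(x)$, and let $E$ be the sum of the tolerances of the calls made. Then
\[
\|g-v\|\le\theta\|u-v\|+E/t\qquad\text{and}\qquad\|g-v\|\le2\theta\|g-u\|+2E/t .
\]
\end{lemma}

\begin{proof}
With an exact answer, one step is the map
\[
u\mapsto(1-\lambda/\tau)u+\tau^{-1}\big[x-P(x-(\lambda-1)u)\big].
\]
It fixes $v$ and is Lipschitz with constant $1-1/\tau$. An error $\eps$ perturbs a step by at most $\eps/\tau$. This gives the first bound. The second follows from $\|u-v\|\le\|g-u\|+\|g-v\|$.
\end{proof}

\begin{theorem}\label{th:det}
For every $N\ge12$ there is a deterministic method, depending only on $N$, such that under Assumption~\ref{ass}
\[
\|Q(z^N)\|\le\frac{18R}N+\frac{24\log_2N}N\sum_{k\le N}\eps_k .
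\]
\end{theorem}

\begin{proof}
Choose $L\ge1$ with $6\cdot2^L\le N<12\cdot2^L$. Put $\lambda_i=2^{L-i}$, $t=2^L/L$, $x_0=z^0$ and $g_{-1}=0$. For $i=0,\dots,L-1$, compute
\[
g_i=\Dir_{1/4}(\lambda_i,x_i,g_{i-1},t),\qquad x_{i+1}=x_i-\lambda_{i+1}g_i .
\]
Return $x_L$. The number of calls is at most $\sum_i2(\lambda_i+t)\le6\cdot2^L$.

Let $v_i=T_{\lambda_i}(x_i)$ and $\delta_i=\|g_i-v_i\|$, and let $E_i$ be the sum of the tolerances in stage $i$. By \eqref{eq:resolvent}, $\|v_{i+1}-v_i\|\le\delta_i$. Lemma~\ref{lem:dir} then gives $\delta_0\le\|v_0\|/4+E_0/t$ and $\delta_i\le\delta_{i-1}/2+E_i/t$. Therefore
\[
\|Q(x_L)\|=\|v_L\|\le\|v_0\|+\sum_i\delta_i\le\frac32\|v_0\|+\frac2t\sum_iE_i .
\]
It remains to use \eqref{eq:basic} and $2^L>N/12$.
\end{proof}

\begin{corollary}\label{cor:det}
There is a deterministic method without parameters that, under Assumption~\ref{ass} and criterion (A), has $\|Q(z^k)\|=O(\ln k/k)$. It has $\|Q(z^k)\|=O(1/k)$ whenever $\sum\eps_k\ln k<\infty$.
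\end{corollary}

\begin{proof}
For $r\ge4$, use the calls $2^r\le k<2^{r+1}$ to run the method of Theorem~\ref{th:det} from $z^0$ with $N=2^r$. Let $z^k$ be the output of the last completed run, or $z^0$ if there is none. That run has $N>k/4$, and each of its calls has index at least $N$.
\end{proof}

\begin{remark}
Consider the condition $\sum\eps_k(\ln(k+2))^a<\infty$ in infinite dimension. By Corollaries~\ref{cor:lower} and \ref{cor:det}, it permits a deterministic rate $O(1/k)$ if $a\ge1$, and does not if $0\le a<1/6$.
\end{remark}

\section{Acceleration with a randomly chosen iterate}\label{sec:rand}

The example of Section~\ref{sec:lower} spoils one chosen point. This section shows that a method can produce a weighted list of points whose mean residual has the same order as with exact calls.

Fix the absolute constants
\[
b=2^{12},\quad m=2^{13}b^2,\quad\gamma=1/m,\quad q=1-\gamma,\quad K=164m,\quad\theta=(144K)^{-1/2},
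\]
and an integer $n$ with $4Kq^n\le\theta^2$. Put
\[
w_j=\frac{\gamma q^{n-j}}{1-q^n}\quad(j=1,\dots,n),\qquad\omega=\frac{w_1}2,\qquad c_0=\frac{\omega}{801K}.
\]
The weights $w_j$ sum to $1$. Let $D>0$ be a threshold, to be chosen later.

A \emph{task} $(\lambda,x,u,t)$ asks for an estimate $g$ of $T_\lambda(x)$, given a guess $u$ and a time allowance $t$. It also returns a number $\Sigma$ that records how much its intermediate estimates disagree. It is solved recursively as follows.

\medskip\noindent\textbf{Step 1.} If $\lambda\le mb$ or $\lambda>t$, return $g=\Dir_\theta(\lambda,x,u,t)$ and $\Sigma=0$.

\medskip\noindent\textbf{Step 2.} Otherwise perform two sweeps. A \emph{sweep} with data $(\Lambda,X,u_0)$ does the following for $j=1,\dots,n$:
\[
\text{solve the task }\big(\gamma\Lambda,\ X-q\Lambda u_{j-1},\ u_{j-1},\ w_jt/2\big)\text{ to get }(g_j,\Sigma_j);\qquad u_j=qu_{j-1}+\gamma g_j .
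\]
Its value is $\bar g=\sum_jw_jg_j$. The first sweep has data $(\lambda,x,u)$ and value $g'$. The second has data $(\lambda/b,\ x-(\lambda-\lambda/b)g',\ g')$ and value $g''$. The $2n$ tasks solved are the \emph{children} of the present task, with weights $w_j/2$. Summing over all of them, put
\[
g=\frac{g'+g''}2,\qquad\sigma=\|g''-g'\|^2+\sum\frac{w_j}2\|g_j-u_{j-1}\|^2,\qquad\Sigma=\sigma+\sum\frac{w_j}2\Sigma_j .
\]

\noindent\textbf{Step 3.} If $\Sigma\le D^2+\theta^2\|g-u\|^2$, the task is \emph{accepted} and returns $(g,\Sigma)$. Otherwise it is \emph{rejected} and returns $g=\Dir_\theta(\lambda,x,u,t)$ and $\Sigma=0$.

\medskip
We first record some identities. For a sweep, let $\bar s=\|\bar g-u_0\|^2$ and
\[
G=\sum w_j\|g_j-\bar g\|^2,\qquad U=\sum w_j\|u_j-\bar g\|^2,\qquad S=\sum w_j\|g_j-u_{j-1}\|^2 .
\]

\begin{lemma}\label{lem:sweep}
Every sweep satisfies $G=qS-q^n\bar s$, $U\le4S$, and
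\[
2\sum w_j\langle g_j-\bar g,u_j-\bar g\rangle=\gamma G+U-q^{n+1}\bar s .
\]
\end{lemma}

\begin{proof}
Translate all vectors so that $\bar g=0$. Then $u_n=q^nu_0$. Multiply
\[
\|u_j\|^2=q\|u_{j-1}\|^2+\gamma\|g_j\|^2-q\gamma\|g_j-u_{j-1}\|^2
\]
by $q^{n-j}$ and sum. This gives $q^{2n}\bar s=q^n\bar s+(1-q^n)(G-qS)$, which is the first identity. Since $g_j-u_j=q(g_j-u_{j-1})$, we have $\sqrt U\le\sqrt G+\sqrt S$ and $2\sum w_j\langle g_j,u_j\rangle=G+U-q^2S$. The other two statements follow.
\end{proof}

A \emph{tree} $\cT$ is obtained from a root task by repeatedly adding all children of a member. Members without children in $\cT$ are its \emph{ends}, and the others are \emph{inner}. We require inner members to be accepted, except that the root may be a task that has finished Step~2 and awaits Step~3. The value $g$ of an inner member is thus the weighted mean of the values of its children.

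For a member $\nu$, write
\[
\pi_\nu=t_\nu/t_{\rm root},\qquad s_\nu=\|g_\nu-u_\nu\|^2,\qquad v_\nu=T_{\lambda_\nu}(x_\nu),\qquad e_\nu=g_\nu-v_\nu .
\]
The numbers $\pi_\mu$ form a probability distribution on the ends $\mu$, and $\E$ denotes the corresponding mean. Put $\Sigma(\cT)=\sum_{\nu\ \rm inner}\pi_\nu\sigma_\nu$. By the definition of $\sigma$,
\begin{equation}\label{eq:ssum}
\sum_{\nu\ne\rm root}\pi_\nu s_\nu\le\Sigma(\cT).
\end{equation}

The next two propositions show that a small $\Sigma(\cT)$ certifies accuracy, and that accurate ends make $\Sigma(\cT)$ small. Neither bound depends on the depth of the tree.

\begin{proposition}\label{prop:cert}
Every tree satisfies $\E\|v_\mu-v_{\rm root}\|\le5\sqrt{\Sigma(\cT)}+\E\|e_\mu\|$.
\end{proposition}

\begin{proof}
Put $y_\nu=x_\nu-\lambda_\nu g_\nu$. Consider an inner member $(\lambda,x,u,t)$. Use primes for its two sweeps, and let $h=g''-g'$. The variance of the values of its children is $(G'+G'')/2+\|h\|^2/4$, which is at most $\sigma$ by Lemma~\ref{lem:sweep}.

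The $j$th child of a sweep has $y_j=X-\Lambda u_j$. The point $X-\Lambda\bar g$ equals $x-\lambda g'$ for the first sweep and $x-\lambda g'-\lambda h/b$ for the second. Both lie within $\lambda\|h\|/2$ of $y=x-\lambda g$. Hence the weighted mean of $\|y_j-y\|$ over the children is at most
\[
\tfrac\lambda2\big(\sqrt{U'}+\sqrt{U''}+\|h\|\big)\le3\lambda\sqrt\sigma .
\]

Now let symbols without subscripts refer to the root. Decomposing the variance along the tree gives $\E\|g_\mu-g\|^2\le\Sigma(\cT)$. The inner members at depth $i$ have $\lambda_\nu\le\gamma^i\lambda$ and $\sum\pi_\nu\sqrt{\sigma_\nu}\le\sqrt{\Sigma(\cT)}$. Summing over $i$ gives $\E\|y_\mu-y\|\le4\lambda\sqrt{\Sigma(\cT)}$.

Finally, $v_\mu\in T(y_\mu+\lambda_\mu e_\mu)$, so $v_\mu=T_\lambda(y_\mu+\lambda_\mu e_\mu+\lambda v_\mu)$. Since $v=T_\lambda(y+\lambda g)$,
\[
\lambda\|v_\mu-v\|\le\big\|y_\mu-y+\lambda(g_\mu-g)-(\lambda-\lambda_\mu)e_\mu\big\|.
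\]
Taking means proves the claim.
\end{proof}

\begin{proposition}\label{prop:energy}
Every tree satisfies $\Sigma(\cT)\le K\big(\E\|e_\mu\|^2+q^ns_{\rm root}\big)$.
\end{proposition}

\begin{proof}
For an end $\mu$, let $p_\mu=P_{\lambda_\mu}(x_\mu)$, so that $v_\mu\in T(p_\mu)$. For any member, or any sweep of an inner member, condition on $\mu$ lying at or below it. Let $p$ and $e$ be the conditional means of $p_\mu$ and $e_\mu$. The conditional mean of $v_\mu$ is then $g-e$. Let $\kappa$ be the conditional mean of $\langle v_\mu-(g-e),p_\mu-p\rangle$, and put
\[
d=\frac{p+\lambda g-x}\lambda,\qquad\Delta=\|d\|^2+\frac\kappa\lambda .
\]
For a sweep, $(\lambda,x,g)$ is to be read as $(\Lambda,X,\bar g)$. Monotonicity gives $\kappa\ge0$, because $2\kappa$ is the mean of $\langle v_\mu-v_{\tilde\mu},p_\mu-p_{\tilde\mu}\rangle$ over two independent ends. At an end, $\Delta=\|e\|^2$. For a sweep or an inner member, let $\bar\Delta$ be the weighted mean of $\Delta$ over its children, and let $V$ be the weighted variance of $e$ over them.

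\emph{One sweep.} Its children have $p_j=X-\Lambda u_j+\gamma\Lambda d_j$. Decomposing the covariance gives
\[
\frac\kappa\Lambda=\gamma\sum w_j\frac{\kappa_j}{\gamma\Lambda}+\sum w_j\big\langle(g_j-\bar g)-(e_j-e),\ \gamma d_j-(u_j-\bar g)\big\rangle .
\]
One of the four products is evaluated in Lemma~\ref{lem:sweep}. With $\delta=\sum w_j\|d_j\|^2$, Young's inequality bounds the other three by $\gamma G/4+\gamma\delta$, by $U/4+V$, and by $\gamma V/4+\gamma\delta$. Hence
\[
\frac\kappa\Lambda+\frac U4+\frac{\gamma G}4\le B:=2\gamma\bar\Delta+2V+q^n\bar s .
\]
Also $d=\sum w_j(\gamma d_j-(u_j-\bar g))$, so $\|d\|^2\le2U+2\gamma^2\bar\Delta$. Since $S=(G+q^n\bar s)/q$, we obtain
\begin{equation}\label{eq:onesweep}
\Delta\le9B,\qquad S\le10mB .
\end{equation}

\emph{One inner member.} Put $h=g''-g'$, $f=e''-e'$, $\zeta=bd'-d''$ and $Y=\Delta'+\Delta''+\|f\|^2$. The data of the two sweeps give
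\[
p''-p'=-\frac\lambda b(h+\zeta),\qquad2d=d'+\frac{d''}b+\Big(1-\frac1b\Big)h .
\]
Moreover, $\kappa=(\kappa'+\kappa'')/2+\langle h-f,p''-p'\rangle/4$ and $2\langle h-f,h+\zeta\rangle\ge\|h\|^2-\|f\|^2-\|\zeta\|^2$. Thus
\[
\frac\kappa\lambda+\frac{\|h\|^2}{8b}\le\frac{\Delta'+\Delta''}2+\frac{\|f\|^2+\|\zeta\|^2}{8b}\le bY .
\]
It follows that $\|h\|^2\le8b^2Y$ and $\|d\|^2\le\frac34(Y+\|h\|^2)$, so $\Delta+\|h\|^2\le16b^2Y$. Let $Z=B'+B''+\|f\|^2$. By \eqref{eq:onesweep}, $Y\le9Z$, and therefore $\Delta+\|h\|^2\le mZ/32$.

Now put $W=\gamma\bar\Delta+V+q^ns$. We have $V=(V'+V'')/2+\|f\|^2/4$ and $\|g'-u\|^2\le2s+\|h\|^2/2$. Since $mq^n\le1$,
\[
Z=4\gamma\bar\Delta+4V+q^n\big(\|g'-u\|^2+\|h\|^2\big)\le4W+2q^n\|h\|^2\le4W+Z/2 .
\]
So $Z\le8W$. As $\sigma=\|h\|^2+(S'+S'')/2$, we conclude that
\begin{equation}\label{eq:onetask}
\Delta\le mW/4,\qquad\sigma\le41mW=KW/4 .
\end{equation}

\emph{Summation.} Let $\mathcal W=\sum_{\rm inner}\pi_\nu W_\nu$ and $\Xi=\E\|e_\mu\|^2$. By \eqref{eq:onetask}, $\Sigma(\cT)\le K\mathcal W/4$ and
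\[
\sum_{\rm inner}\pi_\nu\bar\Delta_\nu=\sum_{\nu\ne\rm root}\pi_\nu\Delta_\nu\le m\mathcal W/4+\Xi .
\]
The sum $\sum_{\rm inner}\pi_\nu V_\nu$ is the variance of $e_\mu$, so it is at most $\Xi$. Using \eqref{eq:ssum}, we get
\[
\mathcal W\le\mathcal W/4+2\Xi+q^ns_{\rm root}+Kq^n\mathcal W/4 .
\]
Since $Kq^n\le1$, this yields $\mathcal W\le4\Xi+2q^ns_{\rm root}$, and the claim follows.
\end{proof}

Proposition~\ref{prop:energy} involves squared errors, whereas criterion (A) controls their sum. Step~3 makes up for this difference. The \emph{retained tree} of a task $\nu$ is the largest tree with root $\nu$. The values at its ends were computed by $\Dir_\theta$, and its number $\Sigma(\cT)$ equals $\Sigma_\nu$. Let $\eta_\nu$ be the sum of the tolerances in those runs of $\Dir_\theta$, divided by $t_\nu$. At an inner member, $\eta$ is the weighted mean of its values at the children.

By Lemma~\ref{lem:dir} and \eqref{eq:ssum}, the retained tree of an accepted task $\nu$ has $\E\|e_\mu\|\le\frac12\sqrt{\Sigma_\nu}+2\eta_\nu$. Proposition~\ref{prop:cert} and the test in Step~3 then give
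\begin{equation}\label{eq:accepted}
\max\big\{\|e_\nu\|,\ \E\|v_\mu-v_\nu\|\big\}\le6\sqrt{\Sigma_\nu}+4\eta_\nu\le6D+6\theta\sqrt{s_\nu}+4\eta_\nu .
\end{equation}

\begin{lemma}\label{lem:test}
A task that has $\eta\le c_0D$ at the end of Step~2 is accepted.
\end{lemma}

\begin{proof}
Descend through its retained tree, and stop each branch at an end or at the first member with $\eta_\mu>D$. Call the resulting tree $\cT$. The parent of each end $\mu$ of $\cT$ has $\eta\le D$, so $\eta_\mu\le D/\omega$. Since $\E\eta_\mu\le c_0D$,
\[
\E\eta_\mu^2\le\frac{c_0D^2}\omega=\frac{D^2}{801K}.
\]
Each end of $\cT$ satisfies
\[
\|e_\mu\|\le10\eta_\mu+6\theta\sqrt{s_\mu},\qquad\Sigma_\mu\le\eta_\mu^2+\theta^2s_\mu .
\]
If its value comes from $\Dir_\theta$, this follows from Lemma~\ref{lem:dir}. Otherwise it is accepted and $D<\eta_\mu$, so \eqref{eq:accepted} and Step~3 apply. Proposition~\ref{prop:energy} and \eqref{eq:ssum} now give
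\[
\Sigma(\cT)\le K\big(200\,\E\eta_\mu^2+72\theta^2\Sigma(\cT)+q^ns\big).
\]
As $72K\theta^2=1/2$, we have $\Sigma(\cT)\le400K\,\E\eta_\mu^2+2Kq^ns$. The number tested in Step~3 is therefore
\[
\Sigma=\Sigma(\cT)+\E\Sigma_\mu\le2\Sigma(\cT)+\E\eta_\mu^2\le801K\,\E\eta_\mu^2+4Kq^ns\le D^2+\theta^2s .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:rand}
There is an absolute constant $C$ with the following property. For every $N\ge1$ and $\beta>0$, some method depending only on $N$ and $\beta$ makes at most $N$ calls by deterministic rules, and then draws $z^N$ from a finite list. Under Assumption~\ref{ass}, for all answers with $\sum_{k\le N}\eps_k\le\beta$, the mean over this draw satisfies
\[
\E\|Q(z^N)\|\le\frac{C(R+\beta)}N .
\]
\end{theorem}

\begin{proof}
Put
\[
C_1=\frac{1+\ln(1/\theta)}\omega,\qquad t_0=\frac N{2C_1},\qquad\lambda_0=\frac{t_0}{256},\qquad D=\frac{4\beta}{c_0t_0}.
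\]
If $\lambda_0\le mb$, then $N$ is bounded by an absolute constant, and we return $z^0$. Otherwise solve the task $(\lambda_0,z^0,0,t_0)$. Among the ends of its retained tree with $\lambda_\mu\le mb$, draw one with probability proportional to $t_\mu$, and return $x_\mu$. In the analysis, regard any call after the $N$th as exact. We shall see that there is none.

\emph{Number of calls.} By Lemma~\ref{lem:test}, rejecting a task $\nu$ discards calls whose tolerances sum to more than $c_0Dt_\nu$. These calls enter no later retained tree. Hence
\begin{equation}\label{eq:rejected}
\sum_{\nu\ \rm rejected}t_\nu\le\frac\beta{c_0D}=\frac{t_0}4 .
\end{equation}
In particular, the root is accepted. A task with children has $mb<\lambda\le t$, so every task has $1\le\lambda\le t/\omega$. Each run of $\Dir_\theta$ thus makes at most $C_1t$ calls. The allowances of the tasks that stop in Step~1 sum to $t_0$. The total number of calls is at most $5C_1t_0/4\le N$.

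\emph{Weight of the list.} Starting at the root, choose children at random according to their weights, ignoring rejections, until a task stops in Step~1. Each move multiplies $\lambda/t$ by $2\gamma/w_j$ in a first sweep, or by $2\gamma/(bw_j)$ in a second sweep. We have
\[
\sum_jw_j\Big(\frac\gamma{w_j}\Big)^{1/2}=(1+\sqrt q)\,\frac{1-q^{n/2}}{\sqrt{1-q^n}}\le2 .
\]
By Jensen's inequality, the fourth root of the multiplier has mean at most $2^{3/4}(1+b^{-1/4})/2<1$. So the final value of $(\lambda/t)^{1/4}$ has mean at most $256^{-1/4}=1/4$. The probability of stopping with $\lambda>t$ is therefore at most $1/4$. Together with \eqref{eq:rejected}, this shows that the ends of the retained tree with $\lambda_\mu\le mb$ have total weight at least $1/2$.

\emph{Residual.} At the root, $s=\|g\|^2$ and $4\eta\le4\beta/t_0\le D$. Also $6\theta\le1/2$. By \eqref{eq:accepted}, both $\|g-v\|$ and $\E\|v_\mu-v\|$ are at most $7D+\|g\|/2$. Hence $\|g\|\le2\|v\|+14D$, and then $\E\|v_\mu\|\le2\|v\|+14D$. Using \eqref{eq:basic}, we obtain
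\[
\E\|Q(z^N)\|\le2mb\Big(\frac{2R}{\lambda_0}+14D\Big)\le\frac{C(R+\beta)}N .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rand}
There is a method without parameters, whose calls follow deterministic rules and whose reported iterates are random, with the following property. Under Assumption~\ref{ass}, for every sequence of answers satisfying criterion (A), $\E\|Q(z^k)\|=O(1/k)$.
\end{corollary}

\begin{proof}
Use the calls $2^r\le k<2^{r+1}$ to run the method of Theorem~\ref{th:rand} from $z^0$ with $N=2^r$ and $\beta=1$. A run that would exceed $N$ calls, or that produces an empty list, returns $z^0$. Report the output of the last completed run. For all large $r$, the tolerances in the $r$th block sum to at most $1$. Hence $\E\|Q(z^k)\|\le4C(R+1)/k$ for all large $k$.
\end{proof}

\begin{remark}
Suppose that a method is told that $\eps_k\le\eps$ for all $k$. It can run the method of Theorem~\ref{th:rand} with $\beta=N\eps$, make one more call at each listed point, and return the point whose answer has the smallest norm. This takes at most $2N$ calls and gives the residual $O(R/N+\eps)$ deterministically. The loss in Theorem~\ref{th:lower} thus comes from having to select one point without knowing which answers are accurate.
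\end{remark}

\section{Conclusion}\label{sec:concl}

For a fixed proximal parameter, the condition $\delta>2$ of \cite{ZZZ} can be relaxed to $\sum\eps_k\ln k<\infty$ by changing the method. In infinite dimension, no deterministic method that ignores the individual tolerances can relax it to summability, even for convex minimization. A randomly chosen iterate does attain the rate $O(1/k)$ in expectation under summability alone.

The exact power of the logarithm for deterministic methods lies between $1/6$ and $1$ and remains open. The constants in Theorems~\ref{th:lower} and \ref{th:rand} make them statements about orders of convergence, and we make no claim about practical performance. Varying proximal parameters and relative error criteria are not covered.

\begin{thebibliography}{99}\small
\bibitem{AKW} A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071, 2024.
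\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, $\eps$-enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.
\bibitem{CZ} A. P. Calder\'on and A. Zygmund, On the existence of certain singular integrals, Acta Math. 88 (1952), 85--139.
\bibitem{CL} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).
\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1--14.
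\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57--87.
\bibitem{Lee} J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484, 2026.
\bibitem{LTZ} L. Liang, K.-C. Toh and J.-J. Zhu, An inexact Halpern iteration with application to distributionally robust optimization, arXiv:2402.06033, 2024.
\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405--418.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755--2787.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
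\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.
\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983), 362--391.
\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742, 2026.
\bibitem{ZZZ} L. Zhang, F. Zhuang and N. Zhang, Halpern acceleration of the inexact proximal point method of Rockafellar, arXiv:2511.10372, 2025.
\end{thebibliography}

\end{document}
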